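# GLOBAL CONVERGENCE OF NON-AUTONOMOUS STOCHASTIC SEARCH WITH DEGENERATE STATES AND ADAPTIVE CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under continuity, compactness and supermartingale assumptions, Tarłowski proved that a search $x_{t+1}=T_t(x_t,y_t)$ finds a global minimum if recurring blocks of its methods lower the expected objective from every non-optimal state. We let this condition fail on a set of degenerate states, provided that the search has no drift towards that set. We also let its steps be overruled by history-dependent corrections which are paid for by a decrease of the objective. A series test on the price of the corrections gives almost sure convergence, and the test is best possible for every scale of return from the degenerate states. We apply it to particle swarms with clamped velocities and an acceptance tolerance.

*Key words and phrases.* Stochastic optimization, global convergence, Lyapunov function, premature convergence, particle swarm optimization.

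**1. Introduction.** We consider the minimization of a continuous function $f$ on a metric space $A$ by an algorithm of the form $x_{t+1}=T_t(x_t,y_t)$, where $y_t$ is random and $x_t$ holds both the search points and the parameters. Ombach and Tarłowski [**11**] proved convergence for methods which lower the expected value of $f$ in one step. In [**14**] Tarłowski replaced the single step by a block of $s+1$ steps, with Particle Swarm Optimization (PSO) in mind.

Two obstacles separate that theorem from such algorithms. First, the strict decrease is required at every non-optimal state, whereas a collapsed swarm, or a strategy with step size zero, does not move. Deleting such states destroys the compactness which the theorem needs. Second, the motion of these algorithms is usually understood only while they stagnate. Each improvement changes their memory, discontinuously and in a way which depends on $f$, and infinitely many such changes may cause a collapse.

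Our main result, Theorem 1, deals with both obstacles. The decrease is required only where an auxiliary function $W$ is finite, and large values of $W$ must merely not grow in the mean. Any step may be overruled after its randomness has been seen. Suppose that $W$ needs about $n$ stages to come down from the level $a_n$, and that a unit of correction at stage $k$ costs a decrease of $f$ by $\eta_k$, where $\eta_k$ is nonincreasing. Under the compactness and supermartingale conditions of Section 2, the algorithm then converges almost surely whenever

$$\sum_k\eta_k(a_{k+1}-a_k)=\infty. \tag{1.1}$$

The test reads $\sum\eta_k=\infty$ for a repelling degenerate set, and $\sum\eta_k/\sqrt k=\infty$ when $W$ moves like a centred random walk. Theorem 2 shows that (1.1) cannot be weakened for any scale $a_n$. It also shows that our conditions are necessary for an uncorrected autonomous algorithm on a compact space which satisfies the continuity and supermartingale assumptions of [**14**]. Both main theorems of [**14**] follow from the case $W=0$ without corrections.

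Of the later work, [**15**] weakens the continuity assumption for $s=0$. The paper [**16**] relaxes the supermartingale assumption in order to treat simulated annealing, a direction which we do not pursue. The finite-step criterion of Qin, Cao and Anderson [**12**] gives almost sure convergence to the set where the guaranteed decrease vanishes, so it does not exclude degenerate limits. The use of $W$ comes from recurrence theory [**9**] and from stochastic persistence. The persistence theorem of Benaïm and Schreiber [**1**] concerns homogeneous chains with a strictly repelling boundary, which corresponds to $a_n=n$. Chains modified by an adversary on a bounded set are studied in [**4**]. Sufficient decrease is a standard device for reaching stationary points, see [**5**]. To our knowledge, the test (1.1) and its optimality are new.

Section 2 describes the algorithm and states Theorems 1 and 2. Sections 3 and 4 prepare their proofs, which are given in Section 5. Section 6 is devoted to PSO.

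**2. The corrected algorithm and its global convergence.** Let $(A,d)$ and $B$ be separable metric spaces. Let $f\colon A\to[0,\infty)$ be continuous, with $A^\star=f^{-1}(0)\ne\varnothing$. We are given

- a probability space with a filtration $(\mathcal F_t)$,
- Borel maps $T_t\colon A\times B\to A$,
- random variables $Y_t$ in $B$ with laws $\nu_t$, such that $Y_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

The pairs $u_t=(T_t,\nu_t)$ are called methods. An algorithm is any adapted sequence $X_t$ in $A$. We call step $t$ *corrected* if the equation

$$X_{t+1}=T_t(X_t,Y_t) \tag{2.1}$$

fails. We write $X^{l,x}_t$, $t\ge l$, for the solution of (2.1) which starts from $x$ at time $l$.

In [**14**] there are no corrections. One fixes $s\ge0$ and a set $U_0$ of methods, compact with respect to uniform convergence of maps and weak convergence of measures, and assumes:

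- **(A)** if $(T,\nu)\in U_0$ and $x\in A$, then $T$ is continuous at $(x,y)$ for $\nu$-almost every $y$;
- **(B)** $\int f(T_t(x,y))\,\nu_t(dy)\le f(x)$ for all $t$ and $x$;
- **(C)** any $s+1$ methods from $U_0$, applied in succession to $x\notin A^\star$, make the expected value of $f$ smaller than $f(x)$;
- **(S)** $u_t,\dots,u_{t+s}\in U_0$ for infinitely many $t$.

For compact $A$, Theorem 1 of [**14**] gives $Ef(X_t)\searrow0$ and $d(X_t,A^\star)\to0$ in probability. Theorem 2 of [**14**] gives almost sure convergence for methods which never increase $f$. There compactness is required only of the sublevel sets of $f$ and of the restrictions of $U_0$ to them.

Now fix integers $0=t_0<t_1<\cdots$. The steps $t_k\le t<t_{k+1}$ form *stage* $k$. Fix also a Borel function $W\colon A\to[0,\infty]$, and call $A^\infty=\{W=\infty\}$ the set of *degenerate states*. Our conditions are as follows.

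- **(K)** The sets $K_r=\{x\colon 1/r\le f(x)\le r,\ W(x)\le r\}$, $r\ge1$, are compact.
- **(C′)** For every $x\notin A^\star\cup A^\infty$ there are a neighbourhood $O$ of $x$, an integer $s\ge1$ and $\delta>0$ such that, for all large $k$,
$$\inf_{z\in O}P\Big(\min_{i\le s}f(X^{t_k,z}_{t_k+i})\le f(z)-\delta\Big)\ge\delta .$$
- **(D)** There is $R\ge1$ such that $EW(X^{t_k,x}_{t_{k+1}})\le\max\{W(x),R\}$ for all $k$ and $x$.

They concern only the uncorrected motion. We always assume that $W(X_{t_k})<\infty$ a.s. for all $k$. Without corrections this follows from (D) and $W(X_0)<\infty$.

Put $\widehat X_k=X^{t_k,X_{t_k}}_{t_{k+1}}$. The *size of the corrections* in stage $k$ is $J_k=0$ if no step of that stage is corrected, and otherwise

$$J_k=1+\big(W(X_{t_{k+1}})-W(\widehat X_k)\big)^+ .$$

A *scale* is a nondecreasing unbounded sequence $a_n$ such that $a_0=0$, $a_1=1$ and $a_n/n$ is nonincreasing. It is a *return scale* if there is $\gamma\in(0,1]$ such that, for all $k$ and $n$,

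$$E\exp\frac{W(x)-W(X^{t_k,x}_{t_{k+1}})}{a_n}\ge1+\frac\gamma n\qquad\text{whenever }R<W(x)\le a_n. \tag{2.2}$$

**Theorem 1.** *Assume* (K), (C′) *and* (D). *Let $\eta_k>0$ be nonincreasing. Suppose that either $\inf\eta_k>0$, or* (1.1) *holds for some return scale. Then*

$$P\Big(f(X_t)\text{ has a limit in }(0,\infty)\ \text{ and }\ \sum_k\eta_kJ_k<\infty\Big)=0. \tag{2.3}$$

*In particular, $f(X_t)\to0$ a.s. if the following holds for all $t$ and $k$:*

**(B′)** $\quad E(f(X_{t+1})\mid\mathcal F_t)\le f(X_t)\quad$ *and* $\quad E(f(X_{t_{k+1}})+\eta_kJ_k\mid\mathcal F_{t_k})\le f(X_{t_k})$.

*In that case $d(X_t,A^\star)\to0$ a.s. if $\{f\le\delta\}$ is compact for some $\delta>0$, and $Ef(X_t)\searrow0$ if $f$ is bounded.*

**Theorem 2.** (i) *Let $a_n$ be any scale and let $\eta_k>0$ be any nonincreasing sequence for which* (1.1) *fails. Then there is a corrected algorithm on a compact space, with a single continuous method, which satisfies* (K), (C′), (D), (B′), *has the return scale $a_n$, and for which $f(X_t)\to1$.*

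(ii) *Let $A$ be compact and $t_k=k$. Suppose that there are no corrections and that all $u_t$ equal one method satisfying* (A) *and* (B). *Then $f(X_t)\to0$ a.s. if and only if* (K), (C′) *and* (D) *hold for some lower semicontinuous $W$ with $W(X_0)<\infty$ a.s.*

**Remark 1.** Without corrections, (B) implies (B′) with $\eta_k=1$, and no return scale is needed. For $W=0$, condition (D) is trivial and (K) follows from compactness of the sublevel sets. Proposition 1 below supplies (C′). Thus Theorem 1 contains both theorems of [**14**], with almost sure convergence in both.

**Remark 2.** Assume (D), and let $\xi$ be the increment of $W$ over an uncorrected stage started at a point $x$ with $W(x)>R$.

If always $E\xi\le-\gamma W(x)^{-\beta}$, where $\beta\ge0$, then $a_n=n^{1/(1+\beta)}$ is a return scale, because $e^{-u}\ge1-u$.

If always $P(|\xi|\ge\gamma)\ge\gamma$, then $a_n=\sqrt n$ is a return scale, because $e^{-u}\ge1-u+e^{-1}\min\{u^2,|u|\}$. An example is $W=\log(1/\sigma)$ for a step size $\sigma$, capped at $1$, which is doubled or halved with equal probabilities.

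**3. Some estimates for nonnegative processes.** The next lemma shows that a process satisfying (2.2) must often either visit $[0,R]$ or be pushed upwards. Its last step is the argument of Jeulin's lemma [**7**].

**Lemma 1.** *Let $(\mathcal G_k)$ be a filtration. Let $w_k,\widehat w_k$ be finite nonnegative random variables, measurable with respect to $\mathcal G_k$ and $\mathcal G_{k+1}$ respectively, such that $E(\widehat w_k\mid\mathcal G_k)\le\max\{w_k,R\}$. Put*

$$\ell_k=(R+1)\mathbf 1_{\{w_k\le R\}}+(w_{k+1}-\widehat w_k)^+ .$$

(a) *Almost surely, $\sum\ell_k<\infty$ implies $\sup w_k<\infty$.*

(b) *Let $a_n$ be a scale and $\gamma\in(0,1]$. Suppose that, for all $k$ and $n$,*

$$E\big(e^{(w_k-\widehat w_k)/a_n}\mid\mathcal G_k\big)\ge1+\gamma/n\quad\text{on }\{R<w_k\le a_n\}.$$

*If $\eta_k\searrow0$ satisfies* (1.1), *then $\sum\eta_k\ell_k=\infty$ a.s.*

*Proof.* By conditioning we may assume that $w_0\le C_0$ for a constant $C_0$. Put $L_n=\sum_{k<n}\ell_k$. For $b\ge1$ let $h(w)=b(1-e^{-w/b})$. This function is increasing, concave and $1$-Lipschitz. Suppose that $\kappa\in[0,1]$ satisfies, for all $k$,

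$$E(h(\widehat w_k)\mid\mathcal G_k)\le h(w_k)-\kappa+(R+1)\mathbf 1_{\{w_k\le R\}}\quad\text{on }\{w_k\le b\}. \tag{3.1}$$

On $\{w_k\le R\}$ this is automatic, since the left side is at most $R$. By Jensen's inequality (3.1) always holds with $\kappa=0$. Under the assumption of (b) it holds with $b=a_n$ and $\kappa=\gamma a_n/(en)$, because

$$h(\widehat w_k)-h(w_k)=be^{-w_k/b}\big(1-e^{(w_k-\widehat w_k)/b}\big).$$

Fix $\Lambda>0$ and let $\sigma=\min\{k\colon w_k>b\text{ or }L_k>\Lambda\}$, which is a stopping time. Define

$$G_k=h(w_k)+\kappa k-L_k,\qquad \widehat G_k=h(\widehat w_k)+\kappa(k+1)-L_k-(R+1)\mathbf 1_{\{w_k\le R\}},$$

$$Z_n=\Lambda+R+1+G_0+\sum_{k<n\wedge\sigma}(\widehat G_k-G_k).$$

By (3.1), $Z_n$ is a supermartingale, and $Z_0\le C_1+\Lambda$ with $C_1=C_0+R+1$.

The Lipschitz property and monotonicity of $h$ give $G_{k+1}\le\widehat G_k$. Let $j=n\wedge\sigma$. If $j\ge1$, then $L_{j-1}\le\Lambda$, and so

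$$Z_n\ge\Lambda+R+1+\widehat G_{j-1}\ge0.$$

Thus in all cases $Z_n\ge0$ and $Z_n\ge\Lambda+G_j$. On the event $\{L_n\le\Lambda\}$ it follows that $Z_n\ge h(w_j)+\kappa j$. On this event either $\sigma\le n$, in which case $w_\sigma>b$ and $Z_n\ge b/2$, or $\sigma>n$ and $Z_n\ge\kappa n$. Markov's inequality yields

$$P\Big(L_n\le\Lambda,\ \max_{k\le n}w_k>b\Big)\le\frac{2(C_1+\Lambda)}b,\qquad P(L_n\le\Lambda)\le\frac{C_1+\Lambda}{\min\{b/2,\kappa n\}}. \tag{3.2}$$

For (a), use the first inequality and let $n$, $b$ and $\Lambda$ tend to infinity, in this order.

For (b), the second inequality gives, for every $\varepsilon>0$,

$$\limsup_n P(L_n\le\varepsilon a_n)\le e\varepsilon/\gamma .$$

Put $\beta_n=\eta_{n-1}-\eta_n\ge0$. Changing the order of summation, we get $\sum\eta_k\ell_k=\sum\beta_nL_n$ and, by (1.1), $\sum\beta_na_n=\infty$. Suppose that for some $C$ the event $\Gamma=\{\sum\beta_nL_n\le C\}$ has probability $p>0$. Choose $\varepsilon$ with $e\varepsilon/\gamma<p/2$. Then $E(L_n\mathbf 1_\Gamma)\ge\varepsilon a_np/2$ for all large $n$. Hence $C\ge\sum\beta_nE(L_n\mathbf 1_\Gamma)=\infty$, a contradiction. □

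**4. Some consequences of compactness and weak convergence.** We first relate (C′) to the assumptions of [**14**].

**Proposition 1.** *Let $U_0$ be compact and satisfy* (A), *and let $u_{t_k},\dots,u_{t_k+s}\in U_0$ for $k\ge1$. Suppose that any $s+1$ methods from $U_0$, applied to a given point $x$, make $f$ smaller than $f(x)$ with positive probability. Then the requirement of* (C′) *holds at $x$. In particular, it holds wherever the inequality in* (C) *does.*

*Proof.* For $u=(T,\nu)$ let $P_u\mu=(\mu\times\nu)T^{-1}$. The map $(u,\mu)\mapsto P_u\mu$ is weakly continuous for $u\in U_0$ (Proposition 1 of [**14**]). Indeed, product measures converge weakly when their factors do, and the limit map $T$ is continuous $\mu\times\nu$-almost everywhere by (A). Uniform convergence of the maps and the continuous mapping theorem give the claim.

If the requirement fails at $x$, there are $k_j\to\infty$ and $z_j\to x$ such that the law $\mu_j$ of $X^{t_{k_j},z_j}_{t_{k_j}+s+1}$ satisfies

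$$\mu_j\big(f\le f(z_j)-1/j\big)<1/j.$$

Along a subsequence, $u_{t_{k_j}+i}\to u^i\in U_0$ for $0\le i\le s$. Then $\mu_j\to\mu=P_{u^s}\cdots P_{u^0}\delta_x$. By assumption the open set $\{f<f(x)-\varepsilon\}$ has positive measure $\mu$ for some $\varepsilon>0$. This contradicts the portmanteau theorem. □

Under (S) the times $t_k$ can be chosen as the proposition requires. In the setting of Theorem 2 of [**14**] we apply it in the space $\{f\le f(x)+1\}$, which is an invariant neighbourhood of $x$.

The next lemma says that an algorithm which stalls must be corrected after a fixed proportion of its visits to $K_r$.

**Lemma 2.** *Assume* (K) *and* (C′), *and let $\eta_k>0$ be nonincreasing. Almost surely on the event in* (2.3),

$$\sum_k\eta_k\mathbf 1_{\{W(X_{t_k})\le r\}}<\infty\quad\text{for every }r.$$

*Proof.* Denote the event by $\Gamma$ and fix an integer $r\ge1$. The compact set $K_r$ is disjoint from $A^\star\cup A^\infty$. A finite cover therefore gives $s,\delta,k_0$ for which the inequality of (C′) holds with $K_r$ in place of $O$, for all $k\ge k_0$. Let

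$$E_k=\Big\{X_{t_k}\in K_r,\ \ \min_{i\le s}f\big(X^{t_k,X_{t_k}}_{t_k+i}\big)\le f(X_{t_k})-\delta\Big\}.$$

Then $E_k\in\mathcal F_{t_{k+s}}$, and $P(E_k\mid\mathcal F_{t_k})\ge\delta\mathbf 1_{\{X_{t_k}\in K_r\}}$ for $k\ge k_0$.

On $\Gamma$ the sequence $f(X_t)$ converges. So, for large $k$, the event $E_k$ can occur only if one of the steps $t_k,\dots,t_k+s-1$ is corrected. These steps lie in the stages $k,\dots,k+s-1$, whence

$$\eta_{k+s}\mathbf 1_{E_k}\le\sum_{j=k}^{k+s-1}\eta_jJ_j .$$

Thus $\sum\eta_{k+s}\mathbf 1_{E_k}<\infty$ on $\Gamma$.

We use the conditional Borel–Cantelli lemma [**10**]: a series of uniformly bounded, nonnegative, adapted variables converges a.s. exactly when the series of their conditional expectations given the past does. Applied to each residue class of $k$ modulo $s$, it gives $\sum\eta_{k+s}\mathbf 1_{\{X_{t_k}\in K_r\}}<\infty$ a.s. on $\Gamma$. Here $\eta_{k+s}$ may be replaced by $\eta_k$, because $\sum(\eta_k-\eta_{k+s})\le s\eta_0$.

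Finally, on $\Gamma$ every large $r$ satisfies $1/r<\lim f(X_t)<r$. For such $r$ and large $k$, the conditions $X_{t_k}\in K_r$ and $W(X_{t_k})\le r$ are equivalent. □

**5. Proofs of Theorem 1 and Theorem 2.**

*Proof of Theorem 1.* By (D), Lemma 1 applies to $\mathcal G_k=\mathcal F_{t_k}$, $w_k=W(X_{t_k})$ and $\widehat w_k=W(\widehat X_k)$. We have $(w_{k+1}-\widehat w_k)^+\le J_k$. Hence, by Lemma 2, $\sum\eta_k\ell_k<\infty$ a.s. on the event $\Gamma$ in (2.3).

If $\inf\eta_k>0$, Lemma 1(a) shows that $w_k$ is bounded a.s. on $\Gamma$, while Lemma 2 shows that $w_k\to\infty$ there. So $P(\Gamma)=0$. If $\eta_k\searrow0$, then $P(\Gamma)=0$ by (2.2), (1.1) and Lemma 1(b).

Assume (B′). By conditioning we may suppose that $f(X_0)$ is bounded. The nonnegative supermartingale $f(X_t)$ has a finite limit a.s., and $E\sum\eta_kJ_k\le Ef(X_0)<\infty$. By (2.3) the limit is $0$. The last two assertions follow from compactness and from bounded convergence. □

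*Proof of Theorem 2.* (i) For $w\ge0$ put

$$\psi(w)=\sup_{n\ge1}\frac{a_n}n\min\{1,(2-w/a_n)^+\}.$$

This function is $1$-Lipschitz and nonincreasing, with values in $(0,1]$. Moreover,

$$\psi(w)\ge a_n/n\ \text{ for }w\le a_n,\qquad \psi(w)\le a_n/n\ \text{ for }w\ge2a_n. \tag{5.1}$$

Let $A=[0,C]\times[0,\infty]$, with $C$ chosen below. Let $f(v,w)=v$, $W(v,w)=w$ and $t_k=k$. We use the continuous deterministic method

$$T(v,w)=\big(v\min\{w,1\},\ (w-\psi(w))^+\big),\qquad T(v,\infty)=(v,\infty).$$

Conditions (K) and (D) hold with $R=1$, and (5.1) gives (2.2) with $\gamma=1$. From any bounded set of values of $w$, the orbit reaches $w=0$, and then $v=0$, in a bounded number of steps. This gives (C′).

For $j\ge0$ let $n_j=\min\{n\colon a_n\ge2^j\}$. Since $a_1=1$ and $a_{n+1}\le2a_n$ for $n\ge1$, we have $a_{n_j}<2^{j+1}$ and $1=n_0<n_1<\cdots$. If $a_k<u\le a_{k+1}$ and $u\le2^j$, then $k\le n_j-1$. Integrating over $u\in(2^{j-1},2^j]$ and summing, we obtain

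$$\sum_j2^{j-1}\eta_{n_j-1}\le\sum_k\eta_k(a_{k+1}-a_k)<\infty.$$

Put $C=1+\sum_j2^{j+5}\eta_{n_j-1}$ and $X_0=(C,1)$. We correct exactly the steps $n_j-1$. Such a step sets $w=2^{j+4}$ and lowers the current $v$ by $2^{j+5}\eta_{n_j-1}$. Its size is at most $2^{j+5}$, so (B′) holds.

By (5.1), $\psi(w)\le2^{j+2}/n_{j+1}$ for $w\ge2^{j+3}$. Therefore $w$ stays above $2^{j+3}$ between the times $n_j$ and $n_{j+1}$, and the uncorrected steps never change $v$. Hence $f(X_t)\to1$.

(ii) Sufficiency follows from Theorem 1. For necessity we sum hitting probabilities, as in the converse recurrence criterion of [**8**]. Let

$$Z=\{x\colon f(X^{0,x}_t)\ge f(x)\text{ a.s. for all }t\}.$$

By Proposition 1 the requirement of (C′) holds at every $x\notin Z$. In particular $Z$ is closed, and the sets $Z_m=Z\cap\{f\ge1/m\}$, $m\ge1$, are compact.

Since $f(X_t)\to0$, the Markov property shows that a.s. $X_t$ never enters $Z_m$. Also, $X_t$ eventually stays in $\{f\le1/(2m)\}$. So the whole trajectory is a.s. at a positive distance from $Z_m$. Choose an open set $O_m\supset Z_m$ which the trajectory visits with probability at most $2^{-m}$, and put

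$$h_m(x)=P(X^{0,x}_t\in O_m\text{ for some }t\ge0),\qquad W=\sum_{m\ge1}h_m .$$

By (A), the transition operator $\mathcal P$ preserves continuous functions, hence also nonnegative lower semicontinuous ones. The function $h_m$ is the increasing limit of $g_0=\mathbf 1_{O_m}$, $g_{n+1}=\max\{\mathbf 1_{O_m},\mathcal Pg_n\}$. It is therefore lower semicontinuous, and $\mathcal Ph_m\le h_m$. The same is true of $W$, which gives (K) and (D). Next, $W=\infty$ on $Z\setminus A^\star$, which gives (C′). Finally, $EW(X_0)\le1$. □

**6. Particle swarm optimization.** Let $F$ be continuous on $Q=[0,1]^D$. Fix $0<\omega\le1$, $c_1,c_2>0$, and $V>0$ with $V\ge2(1-\omega)$. Put $c=c_1+c_2$.

Each of $N\ge1$ particles has a position $x\in\mathbb R^D$, a velocity $v$ and a personal best $p\in Q$. The global best $g$ is the best of the points $p$, with ties resolved by the index of the particle. In step $t$, every coordinate of every particle moves by

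$$v'=\big[\omega v+c_1r_1(p-x)+c_2r_2(g-x)\big]_V,\qquad x'=x+v'. \tag{6.1}$$

Here $r_1,r_2$ are fresh independent variables, uniform on $[0,1]$, and $[\cdot]_V$ is the projection onto $[-V,V]$. Then $p$ is replaced by $x'$ if $x'\in Q$ and $F(x')<F(p)-\eta_t$. The tolerance $\eta_t\ge0$ is nonincreasing and tends to $0$; the usual rule is $\eta_t=0$. Initially $x=p\in Q$, and all velocity coordinates lie in $[-V,V]\setminus\{0\}$.

Let $\Pi_k=M_k\cdots M_1$, where the $M_i$ are independent copies of

$$M(\varphi)=\begin{pmatrix}1-\varphi&\omega\\-\varphi&\omega\end{pmatrix},\qquad\varphi=c_1r_1+c_2r_2.$$

The Lyapunov exponent is $\lambda=\inf_kk^{-1}E\log\|\Pi_k\|$. By the Furstenberg–Kesten theorem [**3**], $k^{-1}\log\|\Pi_k\|\to\lambda$ a.s.

Herrmann, Erskine and Joyce [**6**] identified $\lambda=0$ as the stability boundary of a stagnating particle. Premature convergence of PSO, and remedies which add random moves, are discussed in [**2**] and [**13**]. We add no random moves.

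**Theorem 3.** (i) *If $\lambda>0$ and $\sum\eta_t=\infty$, then $F(g_t)\to\min F$ a.s. for all $D$, $N$, $F$ and initial states as above. If $\omega=1$, then $\lambda>0$ for all $c_1,c_2>0$.*

(ii) *If $\lambda<0$, or if $\omega<1$ and $\sum\eta_t<\infty$, this convergence fails for $D=N=1$, some $F$ and some initial state.*

Thus, for $\omega<1$ and $\lambda>0$, the test (1.1) is exact also within this family of algorithms. We do not decide the case $\lambda=0$, $\sum\eta_t=\infty$.

In the three lemmas below we assume $\lambda>0$ and use maximum norms. Fix one particle and a point $\xi\in Q$. We will apply Theorem 1 to

$$X_t=(x_t,v_t,p_t,g_t,b_t)\in\mathbb R^D\times[-V,V]^D\times Q^2\times[0,\infty),\qquad b_t=\min_{i\le t}|x_i-\xi|,$$

with $f=b$. The method $T$ performs (6.1), updates $b$, and leaves $p$ and $g$ unchanged. It is continuous, and a step is corrected exactly when $p$ or $g$ changes. For coordinate $j$ put $z_j=(x_j-g_j,\,v_j,\,p_j-g_j)$, and let

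$$W=\sum_{j=1}^D\big(\log^+(1/|z_j|)+|x_j|\big).$$

Condition (K) clearly holds.

**Lemma 3.** *If $u_0,u_1,u_2$ are vectors with $M=\max|u_i|>0$, then $P(|u_0+r_1u_1+r_2u_2|\le\delta M)\le8\delta$ for all $\delta>0$.*

*Proof.* Pass to a coordinate in which $M$ is attained. If there $|u_1|$ or $|u_2|$ is at least $M/4$, the sum has a density bounded by $4/M$. Otherwise its modulus exceeds $M/2$. □

**Lemma 4.** *Almost surely $W(X_t)<\infty$ for all $t$. There is $m$ such that, for $t_k=km$, condition* (D) *holds, $a_n=n$ is a return scale, and $\sup_kEJ_k^2<\infty$.*

*Proof.* Write $z=(y,v,q)$ for one of the $z_j$. Before clamping, the new velocity is

$$\tilde v=\omega v+r_1c_1(q-y)-r_2c_2y.$$

Whatever happens to $p$ and $g$, we have $|z'|\ge\min\{|\tilde v|,V\}$. By Lemma 3, $P(|\tilde v|\le\delta|z|)\le C\delta$ for $z\neq0$. Here and below, $C$ denotes constants depending only on the parameters. Thus $W(X_t)$ stays finite, and

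$$\sup_tE\Big[\big((W(X_{t+1})-W(X_t))^+\big)^2\Big]<\infty. \tag{6.2}$$

Next consider the linear motion $z^{(k)}$, without clamping or corrections, started at $z\ne0$. In one step $(y,v)$ becomes $M(\varphi)(y,v)+c_1r_1q\,\mathbf e$, where $\mathbf e=(1,1)$. We claim that

$$E\log|z^{(k)}|\ge\log|z|+k\lambda-C,\qquad k\ge3. \tag{6.3}$$

We have $M(\varphi)\mathbf e=\mathbf e'-\varphi\mathbf e$, where $\mathbf e'=(1+\omega,\omega)$, and $\mathbf e,\mathbf e'$ form a basis. Let $\Pi'=M_k\cdots M_2$. Lemma 3, applied to the first pair $r_1,r_2$, gives

$$E\log|\Pi_k\mathbf e|\ge E\log\|\Pi'\|-C\ge(k-1)\lambda-C.$$

The first two coordinates of $z^{(k)}$ equal $u_0+(r_1c_1(q-y)-r_2c_2y)\Pi'\mathbf e$, where $u_0$ does not depend on the first pair. A second application of Lemma 3 therefore gives

$$E\log|z^{(k)}|\ge\log\max\{|y|,|q|\}+k\lambda-C.$$

Put $\theta=\omega/(2+2c_1+c_2)$. If $\max\{|y|,|q|\}\ge\theta|z|$, this proves (6.3). Otherwise $|v|=|z|$, and after one step surely $|y'|\ge\theta|z|$. Applying the last estimate from that step on proves (6.3) again.

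Choose $m_0\ge3$ with $m_0\lambda-C\ge1$ and $m_0V\ge2$. Let $U_l$ be one of the $2D$ terms of $W$ after $lm_0$ uncorrected steps, now with clamping.

The increments of $U_l$ are bounded by a constant $K$. This is clear for $|x_j|$. For the logarithmic term, an unclamped step is an invertible linear map from a compact family, and in a clamped step both $|z|$ and $|z'|$ are bounded away from $0$.

There is also $R_0\ge1$ such that the conditional mean increment is at most $-1$ when $U_l>R_0$. For the logarithmic term this follows from (6.3), since for small $|z|$ the clamp stays inactive for $m_0$ steps. For $|x_j|$, note that as $|x_j|\to\infty$ the probability that all $m_0$ new velocities equal $-V\operatorname{sgn}x_j$ tends to $1$, uniformly in the other variables.

Consequently $EU_l\le U_0-l$ if $U_0>R_0+Kl$. For any $U_0$, let $S_i$ be the martingale part of $U_i$, with $S_0=0$. Splitting at the last visit to $[0,R_0]$ gives $U_l\le U_0+R_0+K+2\max_{i\le l}|S_i|$. By Doob's inequality,

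$$EU_l\le U_0+R_0+K+4K\sqrt l .$$

Choose $l\ge1+2D(R_0+K+4K\sqrt l)$ and put $m=lm_0$. If $W>2D(R_0+Kl)$, then one of its terms exceeds $R_0+Kl$, so $W$ falls in the mean by at least $1$ over an uncorrected stage. In any case it changes by at most $2DKl$ over such a stage. This gives (D) with $R=2D(R_0+2Kl)$. It also gives the return scale $a_n=n$, by Remark 2, and the bound on $EJ_k^2$, by (6.2). □

**Lemma 5.** *Condition* (C′) *holds.*

*Proof.* The map $T$ is continuous, the noise has full support, and the coordinates use separate noise. So it suffices to consider one coordinate with $z\ne0$ and to choose the numbers $r_1,r_2$ so that $x_t$ converges to a point arbitrarily close to a prescribed point of $[0,1]$.

Now let $y=x-(c_1p+c_2g)/c$. If $y=v=0$, then $p\ne g$, and one step makes $v\ne0$. From then on take $r_1=r_2$. The motion becomes

$$v'=[\omega v-\varphi y]_V,\qquad y'=y+v',$$

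where $\varphi\in[0,c]$ is at our disposal and $(y,v)\ne0$. The target lies in $[-1,1]$.

Let $\omega=1$. If $v\ne0$, take $\varphi=0$ until $y/v\ge1/c$, and then stop the particle with $\varphi=v/y$. It now rests at some $\alpha\ne0$. Given $\beta$ of the opposite sign and a large $k$, give the particle the velocity $(\beta-\alpha)/k$, let it travel to $\beta$, and stop it there. At most two such moves reach any nonzero point.

Let $\omega<1$ and put $u=y+\omega v/(1-\omega)$. While the clamp is inactive,

$$u'=u-\frac{\varphi y}{1-\omega},\qquad y'=\omega y+(1-\omega)u',\qquad v'=(1-\omega)(u'-y). \tag{6.4}$$

With $\varphi=0$ the particle tends to rest at $u$. Let $H$ be the closure of the set of attainable values of $u$; we must show that $H\supset[-1,1]$. It contains a nonzero point, because if $u=0$ then $y\ne0$ and a small $\varphi$ changes $u$. By continuity, $H$ contains every value attainable from rest at a point of $H$.

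Ignore the clamp for a moment. By (6.3) the trajectories from $y_0=u_0=1$ are not uniformly bounded, and by (6.4) $y_t$ is a convex combination of $u_0,\dots,u_t$. So on some trajectory there is a first time $\tau$ with $|u_\tau|>1$. Changing all signs if necessary, assume $u_\tau<-1$. Then $y_{\tau-1}>0$. Let $\sigma$ be the least index such that $y_t>0$ for $\sigma\le t<\tau$. Either $\sigma=0$ or $y_{\sigma-1}\le0$, and in both cases $0<y_\sigma\le u_\sigma\le1$.

At time $\sigma$ start a second trajectory from $\bar y_\sigma=\bar u_\sigma=u_\sigma$, with the controls $\varphi_ty_t/\bar y_t$. By induction these controls lie in $[0,c]$, and $\bar u_t=u_t$, $\bar y_t\ge y_t$ for $\sigma\le t\le\tau$. On this interval $u_t$ is nonincreasing.

Put $\rho=-u_\tau/u_\sigma>1$. By rescaling, stopping early and reducing the last control, we can pass from rest at any $\alpha$ to $u=\beta$, for any $\beta$ between $\alpha$ and $-\rho\alpha$. Along the way $y$ and $u$ stay between $\alpha$ and $\beta$, so $|v|\le(1-\omega)|\alpha-\beta|$. Hence the clamp is inactive if $|\alpha-\beta|\le2$.

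Such moves lead from a nonzero point of $H$ to a nonzero point of $[-1,1]$. With alternating signs they then lead to $1$ or $-1$, and from there to every point of $[-1,1]$. □

*Proof of Theorem 3.* (i) Let $I_k$ indicate a correction in stage $k$, and put $\zeta_k=\eta_{(k+1)m}$. A correction in step $t$ requires some particle to lower $F(p)$ by more than $\eta_t$. Hence

$$\sum\zeta_kI_k\le N(\max F-\min F),\qquad\text{while}\qquad\sum\zeta_k=\infty.$$

Let $s_k=\zeta_0+\dots+\zeta_k$. By the Abel–Dini theorem, $\sum\zeta_k/s_k=\infty$ and $\sum\zeta_k/s_k^2<\infty$. Since $J_k=I_kJ_k$, the Cauchy–Schwarz inequality and Lemma 4 give

$$\sum\frac{\zeta_k}{s_k}J_k\le\Big(\sum\zeta_kI_k\Big)^{1/2}\Big(\sum\frac{\zeta_k}{s_k^2}J_k^2\Big)^{1/2}<\infty\quad\text{a.s.}$$

Apply (2.3) with the weights $\zeta_k/s_k$ and $a_n=n$. As $b_t$ is nonincreasing, $b_t\to0$ a.s.

Let $\xi$ run through a countable dense subset of $Q$. Almost surely the particle visits every ball contained in $Q$, and hence visits each of them infinitely often. Whenever $x_{t+1}\in Q$ we have $F(g_{t+1})\le F(x_{t+1})+\eta_t$. Therefore $F(g_t)\searrow\min F$.

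Let $\omega=1$, so that $\det M(\varphi)=1$. By Furstenberg's theorem [**3**], a compactly supported law on $SL(2,\mathbb R)$ has $\lambda>0$ if the closed group generated by its support is noncompact and preserves no nonempty finite set of lines. Here $M(0)^{-1}M(\varphi)=\left(\begin{smallmatrix}1&0\\-\varphi&1\end{smallmatrix}\right)$, so the group contains all lower unipotent matrices. The only line with a finite orbit under these is the second axis, and $M(0)$ moves it. Thus $\lambda>0$.

(ii) Let $\lambda<0$. Take $F$ constant on $[0,1/2]$ with $F(1)<F(0)$, and let $x_0=1/4$. Since $\sup_k\|\Pi_k\|<\infty$ a.s., for small $v_0$ the event $|v_0|\sup_k\|\Pi_k\|<\min\{V,1/4\}$ has positive probability. On it the particle never leaves $[0,1/2]$.

Now let $\omega<1$ and $\sum\eta_t<\infty$. Take $F(x)=-Lx$ with $L>0$, $x_0=0$ and $v_0>0$. Put $y_t=x_t-p_t$. The sums below run over the steps taken before $x_t$ first exceeds $1$. For these steps $y_0=0$ and $y_t\le\eta_{t-1}/L$.

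From $v_{t+1}^-\le\omega v_t^-+cy_t^+$ we get

$$\sum v_{t+1}^-\le S:=\frac{c}{L(1-\omega)}\sum_{t=0}^\infty\eta_t .$$

Let $\delta_t=\min\{v_{t+1}^+,y_t^-\}$. Then $y_{t+1}^-=(y_t+v_{t+1})^-\le y_t^-+v_{t+1}^--\delta_t$, so $\sum\delta_t\le S$. Considering the two possible values of $\delta_t$, we also find $v_{t+1}^+\le\omega v_t^++(1+c)\delta_t$. Hence

$$\sum v_{t+1}^+\le\frac{v_0+(1+c)S}{1-\omega}.$$

For small $v_0$ and large $L$ this is at most $1/2$. Then $x_t\le1/2$ for all $t$, whereas $F$ has its only minimum at $1$. □
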